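# Learning rational stochastic languages at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational stochastic language is a probability distribution on words computed by a multiplicity automaton. Denis, Esposito and Habrard showed that, given $m$ independent words, their algorithm DEES eventually finds the states of a minimal automaton for the target and estimates its parameters within $O(m^{-1/3})$. Spectral methods reach the order $m^{-1/2}$, with a factor that grows with the length of the words and the conditioning of a Hankel matrix. We remove this factor. For every target of rank $n$, our randomized polynomial-time algorithm has expected $\ell_1$ error at most $(1+o(1))\sqrt{2d/(\pi m)}$, where $d=(|\Sigma|-1)n^2+2n-1$. Lengths and conditioning enter the sample size only through an additive polynomial term that does not depend on the accuracy. In the limit, the error is almost surely at most $(1+o(1))\sqrt{2\ln\ln m/m}$, whatever the target, and targets with rational parameters are identified exactly. Neither leading constant can be lowered.

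## 1 Introduction

A learner in probabilistic grammatical inference receives $m$ words, drawn independently from an unknown distribution $P$ on $\Sigma^*$, and must return a finite description of an estimate of $P$. We consider targets computed by *multiplicity automata* (MA). These *rational stochastic languages* include all those generated by probabilistic automata. Denis, Esposito and Habrard [5] proved that their algorithm DEES almost surely finds the states of a canonical minimal MA for the target from some step on. Its parameters are then accurate within $C_Pm^{-1/3}$, and rounding them identifies $\mathcal S^{rat}_{\mathbb Q}(\Sigma)$ in the limit.

Spectral algorithms [12, 2, 3, 6] later brought finite-sample guarantees, recently extended to general linear models of sequences [7]. In all the $\ell_1$ guarantees of this kind known to us, the sample size for accuracy $\epsilon$ is at least $\epsilon^{-2}$ *multiplied* by powers of a word length and of $1/\sigma$, where $\sigma$ is a singular value of a Hankel matrix. Maximum likelihood bounds [1, 15] avoid $\sigma$, but they keep a dependence on the length and come with no efficient algorithm. For efficient learners, some dependence on a quantity like $\sigma$ is to be expected, since probabilistic automata can encode noisy parities [14].

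We show that this price can be paid once, independently of $\epsilon$. Let $n$ be the rank of the target and let $d=(|\Sigma|-1)n^2+2n-1$. Our algorithm REFIT is given only the sample. Once $m$ exceeds a polynomial in $n$, $|\Sigma|$, $1/\sigma$ and the mean squared length, it returns with high probability an MA with $n$ states, and the associated stochastic language $p_r$ satisfies
$$\mathbb E\,\|p_r-P\|_1\le(1+o(1))\sqrt{\frac{2d}{\pi m}} .$$
The right-hand side is the minimax risk for a distribution on a known set of $d+1$ points [13]. We prove that the bound is optimal up to an absolute factor for every $n\ge2$ and every alphabet. On each alphabet with at least two letters, it is optimal up to a factor $1-O(\log n/n)$ for infinitely many $n$. In the setting of [5], we replace the rate $m^{-1/3}$ by a law of the iterated logarithm. Its constant in $\ell_1$ distance is at most 1 for all targets, and this is also best possible.

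REFIT corrects a rough estimate by a single linear step. This is Le Cam's one-step method [19, §5.7]. The closest earlier work is that of Mattila et al. [17], who apply it to hidden Markov models with positive transitions and a known positive emission matrix, and obtain asymptotic efficiency. Optimal weighting of finitely many moments is studied in [18]. For a general rational stochastic language the likelihood step is not available: the Fisher information may be infinite, and MA arbitrarily close to the target may take negative values. We use instead a least squares step, weighted by a computable series that dominates the target on every word and has total mass close to 1.

Section 2 fixes the notation and states the results we borrow. Section 3 describes and analyses REFIT. Identification in the limit is treated in Section 4, and the lower bounds in Section 5.

## 2 Preliminaries

**Series and stochastic languages.** Let $\Sigma$ be an alphabet of $s$ letters and let $\varepsilon$ be the empty word. For a series $f:\Sigma^*\to\mathbb R$, we write $\|f\|_1=\sum_w|f(w)|$, $f(X)=\sum_{w\in X}f(w)$, and $\dot uf$ for the series $w\mapsto f(uw)$. A *stochastic language* is a non-negative series of sum 1. Its residuals are the series $u^{-1}P=\dot uP/P(u\Sigma^*)$. The empirical distribution of a sample $S$ is $P_S$.

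**Automata.** An MA with $n$ states is a vector $\theta=(\iota,(A_x)_{x\in\Sigma},\tau)$ of $\mathbb R^D$, where $D=sn^2+2n$. Here $\iota$ is a row, each $A_x$ is an $n\times n$ matrix, and $\tau$ is a column. It computes $r_\theta(w)=\iota A_w\tau$, where $A_{x_1\dots x_k}=A_{x_1}\cdots A_{x_k}$. Let $M=\sum_xA_x$ and let $\mathbf 1$ be the column of ones.

We call $\theta$ *summable* if $\sum_w\|A_w\|<\infty$. In that case $r_\theta(u\Sigma^*)=\iota A_u(I-M)^{-1}\tau$. We call $\theta$ *normalized* if $\iota\mathbf 1=1$ and $\tau+M\mathbf 1=\mathbf 1$. An MA with both properties satisfies $r_\theta(u\Sigma^*)=\iota A_u\mathbf 1$, and so $r_\theta(\Sigma^*)=1$. The normalized MA form an affine space $\Theta$. We denote its direction by $\Theta_0$ and the orthogonal projection onto $\Theta_0$ by $\Pi$.

**Rational stochastic languages.** Let $\mathcal S_{\mathbb R}^{rat}(\Sigma)$ and $\mathcal S_{\mathbb Q}^{rat}(\Sigma)$ be the classes of stochastic languages computed by MA with real and with rational parameters. The *rank* $n$ of such a language $P$ is the dimension of the span of the series $\dot uP$. It is also the least number of states of an MA for $P$.

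Let $Q_P$ be the set of words $u$ such that $\dot uP$ is not in the span of the $\dot vP$ with $v$ before $u$ in length-lexicographic order. This set is closed under prefixes. The *prefixial reduced representation* of $P$ is the MA for $P$ whose states compute the residuals $u^{-1}P$, $u\in Q_P$. Its parameters are rational when $P\in\mathcal S_{\mathbb Q}^{rat}(\Sigma)$ [5]. Word lengths have exponential tails under $P$ [5], so $L=\sum_w(|w|+1)^2P(w)$ is finite.

**Matrices.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $|X|_1$ for the sum of the absolute values of the entries of $X$. The prefix Hankel matrix $H(u,v)=P(uv\Sigma^*)$ has rank $n$. Its entries lie in $[0,1]$ and sum to at most $L$. Let $\sigma>0$ be its $n$-th singular value, and put
$$\kappa=\max\{n,\ s,\ L,\ 1/\sigma\},\qquad d=d(n)=(s-1)n^2+2n-1 .$$
The $n$-th singular value of any block of $H$ is at most $\sigma$. That of any block of the matrix $(P(uv))$ is at most $(1+\sqrt s)\sigma$, since $P(uv)=H(u,v)-\sum_xH(u,vx)$. So a conditioning assumption on either kind of block gives a bound on $1/\sigma$.

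**Deviation inequalities.** Besides Hoeffding's inequality, we use three facts.

(F1) The empirical distribution function of $k$ i.i.d. real variables is uniformly within $\sqrt{t/(2k)}$ of the true one, with probability at least $1-2e^{-t}$ [16]. The sets $\{u\}$ and $u\Sigma^*$ are intervals of the dictionary order, which embeds in $\mathbb R$. With the same probability, all their empirical frequencies are therefore accurate within $\sqrt{2t/k}$.

(F2) If $Y_1,\dots,Y_k$ are i.i.d. centred real variables of variance $v^2>0$, their standardized sum is within Wasserstein distance $\mathbb E|Y_1|^3/(v^3\sqrt k)$ of the standard normal law [9]. Hence, if $|Y_i|\le\beta$, their mean satisfies $\mathbb E|\bar Y|\le v\sqrt{2/(\pi k)}+\beta/k$.

(F3) Let $X_1,\dots,X_k$ be i.i.d. centred vectors with $\|X_i\|\le\beta$ and covariance at most $I$. Let $\mathcal N$ be a seminorm with $\mathcal N\le\|\cdot\|$, and let $\mu=\mathbb E\,\mathcal N(\bar X)$. By Bousquet's inequality [4], with probability at least $1-e^{-t}$,
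$$\mathcal N(\bar X)\le\mu+\sqrt{2t(1+2\beta\mu)/k}+\beta t/(3k).$$

**From series to distributions.** The following construction is that of [5]. Let a normalized MA compute $r$, and put $\bar r(u)=\iota A_u\mathbf 1$, so that $\bar r(u)=r(u)+\sum_x\bar r(ux)$. Generate a word from left to right: at the prefix $u$, stop with weight $r(u)^+$ or append $x$ with weight $\bar r(ux)^+$. Let $p_r(w)$ be the probability of stopping at $w$. It is computable in polynomial time, and $\|p_r\|_1\le1$.

**Lemma 1.** *If the MA is normalized and summable, then $p_r$ is a stochastic language, and $\|p_r-P\|_1\le\|r-P\|_1$ for every stochastic language $P$.*

*Proof.* The weights at $u$ sum to at least $\bar r(u)$. By induction, $u$ is reached with probability at most $\bar r(u)^+$, and $p_r\le r^+$. Length $k$ is reached with probability at most $\sum_{|w|\ge k}|r(w)|$, which tends to 0. Thus $p_r$, $r$ and $P$ all have sum 1, and
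$$\|p_r-P\|_1=2\sum_w(p_r(w)-P(w))^+\le2\sum_w(r(w)-P(w))^+=\|r-P\|_1.\qquad\square$$

## 3 Estimating rational stochastic languages

Let $\mathbf e$ be the MA whose parameters are all equal to 1, and let $\nabla r_\theta(w)$ be the gradient of $r_\theta(w)$ with respect to $\theta$. The algorithm REFIT is as follows.

---

**Input:** a sample $S$ of $m$ words. **Output:** a normalized MA.

Put $B=\lfloor m^{1/400}\rfloor$, $\eta=B^{-15}$, $K=B^{26}$ and $\gamma=B^{-120}$. Let $S'$ consist of the first $\lceil m/B\rceil$ words and $S''$ of the remaining $m_1$ words. Put $\hat H(u,v)=P_{S'}(uv\Sigma^*)$.

1. *Basis.* Start from $U=V=\emptyset$. A move adds a word to each of $U$ and $V$, or deletes a word from each, subject to $|U|\le B$. While some move at least doubles $B^{7|U|}|\det\hat H_{U,V}|$, make such a move.

2. *First estimate.* With $\hat\Delta=\mathrm{diag}(P_{S'}(u\Sigma^*))_{u\in U}$, form
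$$\iota=\hat H_{\varepsilon,V}\hat H_{U,V}^{-1}\hat\Delta,\qquad A_x=\hat\Delta^{-1}\hat H_{Ux,V}\hat H_{U,V}^{-1}\hat\Delta,\qquad\tau=\hat\Delta^{-1}(P_{S'}(u))_{u\in U}.\tag{1}$$
Let $\hat\theta$ be the orthogonal projection of this MA onto $\Theta$.

3. *Weights.* Put $W=r_{\hat\theta+2\eta\mathbf e}$, $Z=W(\Sigma^*)$ and $\psi(w)=\Pi\nabla r_{\hat\theta}(w)/(KW(w))$.

4. *Simulation.* Draw $m^2$ independent words from $W/Z$, letter by letter. Let $\tilde G$ and $\tilde b$ be the averages of $Z\psi\psi^T$ and of $Z(r_{\hat\theta}/W)\psi$ over these words.

5. *Correction.* Put $F=\tilde G+\gamma I$ and $\hat h=F^{-1}\big(\frac1{m_1}\sum_{w\in S''}\psi(w)-\tilde b\big)$. Return $\hat\theta+\hat h/K$.

If $B<2$, if an operation is undefined, or if a simulated word exceeds length $m$, return the one-state MA with $\iota=\tau=1$ and $A_x=0$.

---

Step 1 need only consider prefixes and factors of $S'$. It makes $O(B\log B)$ moves, since its objective starts at 1 and never exceeds $B^{7B}B!$. The masses $W(u\Sigma^*)$ are computed by the matrix formula of Section 2, and step 4 uses coins of rational bias. All computations are exact, on rationals of polynomial size. So REFIT runs in time polynomial in $s$ and the size of $S$.

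Throughout this section, $S$ is drawn from $P\in\mathcal S_{\mathbb R}^{rat}(\Sigma)$. We assume that $B\ge\kappa$ and that $B$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute. We put $R=B^{10}$ and often use $\sqrt m\ge B^{200}$.

The first two steps follow the maximal volume principle [10]. Let $\theta$ be the MA given by (1) for the same $U$ and $V$, with $P$ in place of $P_{S'}$. From now on, $\iota,A_x,\tau,M$ refer to $\theta$. For a row vector $c$, let $f_c=\sum_{u\in U}c_u\,u^{-1}P$, and let $\mathcal C=\{c:f_c\ge0\}$.

**Lemma 2.** *With probability at least $1-2e^{-B}$, the following hold.*

1. *$|U|=n$, and $\theta$ is a normalized MA for $P$ whose states compute the residuals $u^{-1}P$, $u\in U$.*
2. *$P(u\Sigma^*)\ge1/R$ for $u\in U$, $\|\theta\|_\infty\le R^2$, and $\|c\|_1\le R\,c\mathbf 1$ for every $c\in\mathcal C$.*
3. *$\|\hat\theta-\theta\|\le B^{33}/\sqrt m$.*

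*Proof.* By (F1), we may assume that the frequencies in $S'$ of all the sets $\{u\}$ and $u\Sigma^*$ are accurate within $\xi=2B/\sqrt m$.

Deleting a pair multiplies the determinant, up to sign, by an entry of $\hat H_{U,V}^{-1}$. At the end of step 1 these entries are therefore at most $2B^7$ in absolute value, and $|\hat H_{U,V}^{-1}|_1\le2B^9$. If the entries of $E$ are bounded by $\xi$, then $|XEY|_1\le\xi|X|_1|Y|_1$. The Neumann series then shows that $H_{U,V}$ is invertible, with
$$|H_{U,V}^{-1}|_1\le R,\qquad|H_{U,V}^{-1}-\hat H_{U,V}^{-1}|_1\le R^2\xi.\tag{2}$$
In particular $|U|\le n$.

Suppose that $|U|<n$, so that additions are allowed. Adding a pair multiplies the determinant, up to sign, by an entry of the Schur complement of $\hat H_{U,V}$ in $\hat H$. These entries are thus at most $2B^{-7}$ in absolute value, and $H$ is entrywise within $3B^{-7}$ of a matrix of rank $|U|$. At most $B^5$ entries of $H$ exceed $B^{-4}$, and they lie in a block with at most $B^5$ rows and columns. The squares of the entries outside this block sum to at most $B^{-4}L\le B^{-3}$. Hence $\sigma\le B^{-3/2}+3B^{-2}<1/B$, a contradiction.

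So the residuals $u^{-1}P$, $u\in U$, form a basis of the span of the $\dot wP$. With $\Delta=\mathrm{diag}(P(u\Sigma^*))_{u\in U}$, the coordinates in this basis are given by
$$c=\big(f_c(v\Sigma^*)\big)_{v\in V}\,H_{U,V}^{-1}\,\Delta.\tag{3}$$
Thus $\iota$ holds the coordinates of $P$, and row $u$ of $A_x$ holds those of $\dot x(u^{-1}P)$. Together with $f_c(\Sigma^*)=c\mathbf 1$, this proves 1.

If $c\in\mathcal C$, then $0\le f_c(v\Sigma^*)\le c\mathbf 1$, so (2) and (3) give $\|c\|_1\le R\,c\mathbf 1$. Since $H(u,v)\le P(u\Sigma^*)$, the diagonal of the identity $H_{U,V}H_{U,V}^{-1}=I$ gives $1\le R\,P(u\Sigma^*)$. The same holds for $P_{S'}$.

An entry of $A_x$ is the product of a ratio of diagonal entries of $\Delta$ and an entry of $H_{Ux,V}H_{U,V}^{-1}$. Both factors, and their empirical versions, are bounded by $R$. By (2), each differs from its empirical version by at most $2R^2\xi$. So the entry is bounded by $R^2$ and is estimated within $4R^3\xi$. The same bounds hold for $\iota$ and $\tau$. This completes 2.

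Projecting onto $\Theta$ does not increase the distance to $\theta$, and $D\le2B^3$. Hence $\|\hat\theta-\theta\|\le4\sqrt DR^3\xi\le B^{33}/\sqrt m$. $\square$

We now fix $S'$ such that the conclusions of Lemma 2 hold. The next lemma shows that $W$ controls the target, the gradient and the linearization error on all words at once. It uses the invariant cone $\mathcal C$, a classical tool in realization theory [11]. The boundedness of its base is used in [5], and a related order structure is used in [7] to propagate errors.

**Lemma 3.** *Let $\|\theta'-\theta\|_\infty\le1/K$ and $W'=r_{\theta'+2\eta\mathbf e}$. Then:*

1. *$W'>0$, $W'\ge P$ and $W'(\Sigma^*)\le1+1/B$;*
2. *the MA $\theta'$ and $\theta'+2\eta\mathbf e$ are summable;*
3. *on every word, $|r_{\theta'}|\le W'$ and $\|\nabla r_{\theta'}\|_1\le KW'$, and whenever $\|h\|_\infty\le1$,*
$$\big|r_{\theta'+h/K}-r_{\theta'}-\nabla r_{\theta'}\cdot h/K\big|\le\|h\|_\infty^2\,W'.$$

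*Proof.* Let $\mathcal K$ be the convex cone of the MA $(\iota',(A'_x),\tau')$ such that $\iota'\in\mathcal C$, $\mathcal CA'_x\subseteq\mathcal C$ for all $x$, and $c\tau'\ge0$ for all $c\in\mathcal C$. Write $g\preceq g'$ when $g'-g\in\mathcal K$. We have $\theta\in\mathcal K$.

The cone $\mathcal C$ contains all non-negative rows. If $c\in\mathcal C$ and the entries of a column $y$ are within $1/R$ of 1, then $cy\ge c\mathbf 1-\|c\|_1/R\ge0$. Therefore $\mathbf e+g\in\mathcal K$ whenever $\|g\|_\infty\le1/R$. As $R/K\le\eta/2$, we obtain
$$\|g\|_\infty\le1/K\ \Longrightarrow\ \pm g\preceq\tfrac\eta2\mathbf e.\tag{4}$$

For $w=x_1\dots x_k$, let $\Phi_w(g_0,\dots,g_{k+1})$ be the product of the initial row of $g_0$, the $x_i$-matrices of the $g_i$ for $1\le i\le k$, and the final column of $g_{k+1}$. This form is multilinear, it is non-negative on $\mathcal K^{k+2}$, and $\Phi_w(g,\dots,g)=r_g(w)$. Moreover,
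$$\pm g_i\preceq g_i'\text{ for all }i\ \Longrightarrow\ |\Phi_w(g_0,\dots,g_{k+1})|\le\Phi_w(g'_0,\dots,g'_{k+1}).\tag{5}$$
To see this, write $g_i$ as the difference and $g_i'$ as the sum of the two elements $(g_i'\pm g_i)/2$ of $\mathcal K$, and expand.

*Part 1.* Put $\alpha=3\eta$ and $\theta^+=\theta+\alpha\mathbf e$. By (4), $\theta+\eta\mathbf e\preceq\theta'+2\eta\mathbf e\preceq\theta^+$. So (5) gives
$$\max(P,r_{\eta\mathbf e})\le r_{\theta+\eta\mathbf e}\le W'\le r_{\theta^+}.$$
Since $r_{\eta\mathbf e}>0$, it remains to bound the sum of $r_{\theta^+}$.

For $u\in U$, let $\lambda_u=\sum_w(|w|+1)\,u^{-1}P(w)$. Then $\lambda_u\le LR\le B^{11}$ and $\lambda=\mathbf 1+M\lambda$. Put $a=4sn\alpha$ and $y=\mathbf 1+a\lambda$, so that $cy\ge0$ on $\mathcal C$. For $\theta^+$ we have $M^+=M+s\alpha\mathbf 1\mathbf 1^T$ and $\tau^+=\tau+\alpha\mathbf 1$. Therefore
$$y-M^+y-\tau^+=\Big(a-\alpha-sn\alpha-as\alpha\sum_u\lambda_u\Big)\mathbf 1 .$$
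The coefficient is non-negative, because $s\alpha\sum_u\lambda_u\le3B^{-2}\le1/2$. Multiply on the left by $\iota^+(M^+)^k\in\mathcal C$ and sum over $k$. The sum telescopes, and
$$r_{\theta^+}(\Sigma^*)\le\iota^+y\le1+aL+\alpha n(1+aB^{11})\le1+1/B .$$

*Part 2.* Let $g$ be either of the two MA. Then $\pm g\preceq\theta^+$. By (4), the same holds for any coordinate vector divided by $K$. Use such vectors as the first and last arguments in (5), and $g$ as the others. This bounds every entry of the matrix of $w$ in $g$ by $K^2r_{\theta^+}(w)$, which is summable.

*Part 3.* Let $\|h\|_\infty\le1$. We have $\pm\theta'\preceq\theta+\frac\eta2\mathbf e$ and $\pm h/K\preceq\frac\eta2\mathbf e$. By (5), each coefficient of the polynomial $z\mapsto r_{\theta'+zh/K}(w)$ is bounded in absolute value by the corresponding coefficient of $z\mapsto r_{\theta+(1+z)\eta\mathbf e/2}(w)$. The latter coefficients sum to $r_{\theta+\eta\mathbf e}(w)\le W'(w)$. The terms of degree 0 and 1 give the first two bounds. For the third, apply this to $h/\|h\|_\infty$ and evaluate the remaining terms at $z=\|h\|_\infty$. $\square$

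Lemma 3 applies to $\hat\theta$. In particular, $1\le Z\le1+1/B$ and $\|\psi(w)\|\le1$ for all $w$. Step 4 estimates
$$G=\sum_wW(w)\psi(w)\psi(w)^T\qquad\text{and}\qquad b=\sum_wr_{\hat\theta}(w)\psi(w).$$

**Lemma 4.** *The matrix $G$ has rank at most $d$.*

*Proof.* For an MA $g=(\iota',(A'_x),\tau')$, let $J_g$ map $h\in\mathbb R^D$ to the series $\nabla r_g\cdot h$. A change of basis does not alter $r_g$. So for every $n\times n$ matrix $X$, the vector $(\iota'X,(A'_xX-XA'_x)_x,-X\tau')$ lies in the kernel of $J_g$. If this vector is zero, then $\iota'A'_uX=0$ for all $u$.

Hence $J_g$ has rank at most $D-n^2=d+1$ whenever the rows $\iota'A'_u$, $u\in U$, are independent. They are independent at $\theta$, and therefore on a dense set. The minors of $J_g$ are continuous, so the bound holds for every $g$.

The rank of $G$ is the dimension of $J_{\hat\theta}(\Theta_0)$. By Lemma 3, all normalized MA near $\hat\theta$ have sum 1, and we may differentiate under the sum. So every series in $J_{\hat\theta}(\Theta_0)$ has sum 0. The image of $J_{\hat\theta}$ also contains $r_{\hat\theta}$, obtained by scaling the initial row, and this series has sum 1. Thus $J_{\hat\theta}(\Theta_0)$ is a proper subspace of that image. $\square$

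**Lemma 5.** *With probability at least $1-e^{-B}$, step 4 completes, and $\|\tilde G-G\|$ and $\|\tilde b-b\|$ are at most $\zeta=B^{-90}/\sqrt m$.*

*Proof.* Define $\theta'$ by $\theta'+2\eta\mathbf e=(1+B^{-50})(\hat\theta+2\eta\mathbf e)$. Since $\|\theta\|_\infty\le B^{20}$, Lemma 3 applies to $\theta'$ and gives $\sum_w(1+B^{-50})^{|w|}W(w)\le2$. So the probability that some simulated word is too long is at most $2m^2(1+B^{-50})^{-m}$.

Without the length limit, the entries of $\tilde G$ and $\tilde b$ are unbiased averages of $m^2$ independent variables in $[-2,2]$. By Hoeffding's inequality, they are all accurate within $m^{-3/4}$, except with probability $2(D^2+D)e^{-\sqrt m/8}$. The two failure probabilities add up to at most $e^{-B}$, and $Dm^{-3/4}\le\zeta$. $\square$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P\in\mathcal S_{\mathbb R}^{rat}(\Sigma)$ have rank $n$, let $m\ge(C\kappa)^{400}$, and let $r$ be the series returned by REFIT on $m$ words drawn from $P$. For every $t\ge0$, with probability at least $1-e^{-t}-5e^{-B}$, the output has $n$ states, $r$ converges absolutely to 1, $p_r$ is a stochastic language, and*
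$$\|p_r-P\|_1\le\|r-P\|_1\le\Big(1+\frac CB\Big)\frac{\sqrt{2d/\pi}+\sqrt{2t}}{\sqrt m},$$
*where $B=\lfloor m^{1/400}\rfloor$. Moreover,*
$$\mathbb E\,\|p_r-P\|_1\le\Big(1+\frac CB\Big)\sqrt{\frac{2d}{\pi m}}.$$

*Proof.* Condition on $S'$ and on the simulation, assuming the conclusions of Lemmas 2 and 5. The words $w_1,\dots,w_{m_1}$ of $S''$ are still independent with law $P$. Put $\phi=F^{-1/2}\psi$ and $X_i=\phi(w_i)-\mathbb E_P\phi$.

*The noise.* In the order of symmetric matrices, $F\ge\gamma I$. Also $F\ge G$, because $\zeta\le\gamma$. So $\|X_i\|\le2B^{60}$. The matrix $\sum_wW(w)\phi(w)\phi(w)^T=F^{-1/2}GF^{-1/2}$ is at most $I$, and its trace is at most $d$ by Lemma 4. Since $P\le W$, this matrix dominates the covariance of $X_i$.

Define the seminorm
$$\mathcal N(y)=Z^{-1/2}\sum_wW(w)\,|\phi(w)\cdot y| .$$
The Cauchy–Schwarz inequality gives $\mathcal N\le\|\cdot\|$, $\sum_wW(w)\|\phi(w)\|\le\sqrt{Zd}$ and $\mathbb E\|\bar X\|\le\sqrt{d/m_1}$. For each $w$, the variables $\phi(w)\cdot X_i$ have variance at most $\|\phi(w)\|^2$ and are bounded by $2B^{60}\|\phi(w)\|$. Applying (F2) to them, we get
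$$\mathbb E\,\mathcal N(\bar X)\le\sqrt d\,\Big(\sqrt{\frac2{\pi m_1}}+\frac{2B^{60}}{m_1}\Big)\le\big(1+O(1/B)\big)\sqrt{\frac{2d}{\pi m}}.\tag{6}$$
Now apply (F3) to the Euclidean norm with parameter $B$, and to $\mathcal N$ with parameter $\min(t,B)$. This gives
$$\|\bar X\|\le\frac{B^2}{\sqrt m},\qquad\mathcal N(\bar X)\le\big(1+O(1/B)\big)\frac{\sqrt{2d/\pi}+\sqrt{2t}}{\sqrt m},\tag{7}$$
with failure probabilities at most $e^{-B}$ and $e^{-t}+e^{-B}$ respectively.

*The bias.* Let $h^*=K(\theta-\hat\theta)$. It lies in $\Theta_0$ and has norm at most $\rho=B^{59}/\sqrt m$. By Lemma 3,
$$|P-r_{\hat\theta}-W\,\psi\cdot h^*|\le\rho^2W.\tag{8}$$
Multiplying by $\psi$ and summing over all words gives $\|\mathbb E_P\psi-b-Gh^*\|\le2\rho^2$. From the definition of $\hat h$,
$$F^{1/2}(\hat h-h^*)=\bar X+\omega,\qquad\text{where}\quad\omega=F^{-1/2}\big(\mathbb E_P\psi-\tilde b-\tilde Gh^*-\gamma h^*\big).$$
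Therefore
$$\|\omega\|\le B^{60}(2\rho^2+2\zeta+\gamma\rho)\le\frac2{B\sqrt m}.$$

*The output.* Assume the first inequality of (7). Then $\|\hat h-h^*\|\le2B^{62}/\sqrt m$ and $\|\hat h\|\le B^{63}/\sqrt m$. The output is within $1/K$ of $\theta$, so it is summable by Lemma 3. It is normalized, because $\psi$ takes its values in $\Theta_0$ and $F$ preserves $\Theta_0$. Hence Lemma 1 applies.

Apply Lemma 3 to $\hat h$ and compare with (8). On every word,
$$|r-P|\le W\,|\phi\cdot(\bar X+\omega)|+(\|\hat h\|^2+\rho^2)\,W .$$
Summing gives
$$\|r-P\|_1\le\sqrt Z\,\mathcal N(\bar X)+O\Big(\frac1{B\sqrt m}\Big).\tag{9}$$
Since $d\ge1$, (7) and (9) prove the first claim.

For the second claim, use (6) and (9). The events excluded to obtain (9) have total probability at most $4e^{-B}$. This is $O(1/(B\sqrt m))$, since $m<(B+1)^{400}$. On these events $\|p_r-P\|_1\le2$. $\square$

In terms of sample size, for $\nu,\epsilon,\delta\in(0,1)$, REFIT reaches $\ell_1$ error $\epsilon$ with probability $1-\delta$ from
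$$(1+\nu)\,\frac{\big(\sqrt{2d/\pi}+\sqrt{2\ln(2/\delta)}\big)^2}{\epsilon^2}+\mathrm{poly}\big(\kappa,1/\nu,\ln(1/\delta)\big)$$
words. The second term does not depend on $\epsilon$.

## 4 Identifying $\mathcal S_{\mathbb Q}^{rat}(\Sigma)$ in the limit at the optimal rate

Suppose now that the words arrive one at a time. Put $N_1=1$ and $N_{j+1}=N_j+\big\lceil N_j/\lceil\log_2(j+1)\rceil\big\rceil$. Then $N_{j+1}/N_j\to1$ and $\ln\ln N_j\sim\ln j$. The learner runs REFIT whenever the sample size is some $N_j$, and keeps its hypothesis in between. Let $r_m$ be the series it holds after $m$ words.

**Theorem 2.** *Let $P\in\mathcal S_{\mathbb R}^{rat}(\Sigma)$ and let $A$ be its prefixial reduced representation. The following hold with probability one.*

1. *For all large $m$, $r_m$ converges absolutely to 1, and*
$$\limsup_{m\to\infty}\sqrt{\frac m{2\ln\ln m}}\;\|r_m-P\|_1\le1 .$$
*The same bound holds for the stochastic languages $p_{r_m}$.*
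2. *For all large $m$, a polynomial-time change of basis gives an MA for $r_m$ with state set $Q_P$, whose parameters are within $C_P\sqrt{\ln\ln m/m}$ of those of $A$. The constant $C_P$ depends only on $P$.*
3. *If $P\in\mathcal S_{\mathbb Q}^{rat}(\Sigma)$, rounding each of these parameters to the nearest fraction with denominator at most $m^{1/5}$ gives exactly $A$, for all large $m$.*

*Proof.* 1. Apply Theorem 1 at size $N_j$ with $t=\ln j+2\ln\ln j$. The failure probabilities are summable. The Borel–Cantelli lemma and the two properties of $(N_j)$ give the claim.

2. Let $r$ be computed by a summable MA $(\iota,(A_x),\tau)$. Then
$$\langle\dot ur,\dot vr\rangle=\sum_wr(uw)r(vw)=\iota A_uY(\iota A_v)^T,$$
where $Y$ is the unique solution of the linear system $Y=\tau\tau^T+\sum_xA_xYA_x^T$. These inner products are thus computable in polynomial time. They differ from those of $P$ by at most $(\|r\|_1+1)\|r-P\|_1$.

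As in DEES, examine $\varepsilon$ and the one-letter extensions of retained words, in length-lexicographic order. Retain $u$ if the Gram determinant of $\dot ur_m$ and the series already retained exceeds $m^{-1/4}$. With $P$ in place of $r_m$ and threshold 0, this procedure returns $Q_P$ after finitely many tests. By 1, each of the determinants in these tests is estimated within $o(m^{-1/4})$. So for large $m$ all the tests have the same outcomes.

The series $\dot ur_m/r_m(u\Sigma^*)$, $u\in Q_P$, then form a basis of the span of the $\dot wr_m$, since $r_m$ has rank at most $n$. The parameters in this basis are fixed rational functions of finitely many inner products and of the values $r_m(u)$ and $r_m(u\Sigma^*)$, $u\in Q_P$. At $P$, their denominators do not vanish and their values are the parameters of $A$. These functions are locally Lipschitz, so the claim follows from 1.

3. Distinct fractions with denominators at most $m^{1/5}$ differ by at least $m^{-2/5}$. The errors in 2 are $o(m^{-2/5})$. $\square$

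## 5 Bounding the error from below

The bounds of this section apply to all learners, randomized or not, whatever their running time. Fix $\Sigma$ and define
$$\mathcal M(n)=\sup_{\kappa_0}\ \liminf_{m\to\infty}\ \sqrt m\ \inf_{\hat P}\ \sup_P\ \mathbb E\,\|\hat P-P\|_1 .$$
Here $\hat P$ ranges over the estimators based on $m$ words, and $P$ over the targets with rank at most $n$ and $\kappa\le\kappa_0$. By Theorem 1, $\mathcal M(n)\le\sqrt{2d(n)/\pi}$. Since $\kappa_0$ is fixed before $m$ grows, a lower bound cannot rely on targets that degenerate with $m$.

Call a family $(P_z)$, indexed by an open subset of a Euclidean space, *regular* if its members have a common support, each $P_z(w)$ is continuously differentiable in $z$, and the Fisher information $I_z$ is finite, continuous and invertible. We use the local asymptotic minimax theorem of Hájek and Le Cam [19, Lemma 7.6 and Theorem 8.11] in the following form. For a regular family, a differentiable vector-valued map $\Psi$, any estimators $T_m$ and any neighbourhood $\mathcal O$ of a point $z_1$,
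$$\liminf_m\ \sup_{z\in\mathcal O}\sqrt m\ \mathbb E_z\|T_m-\Psi(z)\|_1\ge\mathbb E\|\Gamma_{z_1}\|_1,$$
where $\Gamma_z$ is a centred Gaussian vector with covariance $\Psi'(z)I_z^{-1}\Psi'(z)^T$.

**Lemma 6.** *Let $(P_z)$ be a regular family of stochastic languages of rank at most $n$, defined near $z=0$, on which $L$ is bounded. Let $X$ be a finite set of words and $\Psi(z)=(P_z(u))_{u\in X}$. Then $\mathcal M(n)\ge\mathbb E\|\Gamma_0\|_1$.*

*Proof.* In any open neighbourhood of 0, choose $z_1$ at which the rank is largest. Some finite square block of $H$ of that size is invertible at $z_1$. By continuity, near $z_1$ the rank is constant and $\sigma$ is bounded below. So $\kappa$ is bounded near $z_1$, and $\mathcal M(n)\ge\mathbb E\|\Gamma_{z_1}\|_1$. Let the neighbourhood shrink to 0. $\square$

Suppose that $|X|=N\ge2$ and that $P_z=1/N+z$ on $X$, where $z\in\mathbb R^X$ has sum 0. The Fisher form at 0 is $N\|\cdot\|^2$, and each coordinate of $\Gamma_0$ has variance $(N-1)/N^2$. Hence
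$$\mathbb E\|\Gamma_0\|_1=\sqrt{2(N-1)/\pi}.\tag{10}$$
To match Theorem 1, we need to imitate this family with $N$ close to $d$. We start from the classical partial realization construction.

**Lemma 7.** *Let $j\ge0$, $k=|\Sigma^{\le j}|$ and $X=\Sigma^{\le2j+1}$. Then $|X|=d(k)+1$. For $y$ in some non-empty open subset of $\mathbb R^X$, there is an MA with $k$ states, depending smoothly on $y$, whose series $f_y$ equals $y$ on $X$.*

*Proof.* We have $|X|=k(s^{j+1}+1)$ and $s^{j+1}=(s-1)k+1$, which gives the count.

Let $Y=(y(uv))$ and $Y_x=(y(uxv))$, with $u,v\in\Sigma^{\le j}$, and suppose that $Y$ is invertible. Write $e_u$ for the coordinate rows. Take $\iota=e_\varepsilon$, $A_x=Y_xY^{-1}$ and $\tau=Ye_\varepsilon^T$. By induction, $\iota A_u=e_u$ and $A_v\tau=Ye_v^T$ for $|u|,|v|\le j$. Hence $f_y(\varepsilon)=y(\varepsilon)$ and $f_y(uxv)=y(uxv)$.

It remains to find one $y$ for which $Y$ is invertible. Let $y(w)=T^{|w|^2}$ if $w$ is a palindrome, and $y(w)=0$ otherwise. In $\det Y$, a permutation $\pi$ contributes either 0 or a monomial in $T$ of degree $\sum_u(|u|+|\pi(u)|)^2$. This degree is largest exactly when $\pi$ preserves lengths. Among these permutations, only word reversal contributes a non-zero term. So $\det Y$ is a non-zero polynomial in $T$. $\square$

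**Theorem 3.**

1. *For every alphabet and every $n\ge2$, $\ \mathcal M(n)\ge\frac1{12}\sqrt{2d(n)/\pi}$.*
2. *If $s\ge2$ and $n=|\Sigma^{\le j}|+2j+3$, then*
$$\Big(1-\frac{2j+3}n\Big)\sqrt{\frac{2d(n)}\pi}\le\mathcal M(n)\le\sqrt{\frac{2d(n)}\pi}.$$

*Since $j\le\log_2n$ in 2, the constant $\sqrt{2/\pi}$ in Theorem 1 cannot be lowered.*

*Proof.* 1. If $\Sigma=\{a\}$, take $X=\{\varepsilon,a,\dots,a^{n-1}\}$. Every series supported on $X$ has rank at most $n$, and $|X|-1\ge d(n)/3$.

Otherwise, let $a,b$ be two letters and let $j$ be the largest integer with $2^{j+2}\le n+2$. Take $X=\{a,b\}^j\,\Sigma\,\{a,b\}^j$, and let $f$ be supported on $X$. At most $2^{j+1}-1$ of the series $\dot uf$ with $|u|\le j$ are non-zero. Those with $|u|>j$ are supported on $\{a,b\}^{\le j}$. So $f$ has rank at most $2^{j+2}-2\le n$. Moreover,
$$|X|-1\ge s4^j/2\ge s(n+2)^2/128\ge d(n)/128.$$
In both cases, Lemma 6 and (10) give the claim.

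2. Let $k$, $X$ and $f_y$ be as in Lemma 7, and put $N=|X|$. Fix a closed ball of admissible $y$, with centre $y_0$. On this ball, $f_y(w)$ and its partial derivatives in $y$ are bounded by $C_0^{|w|+1}$, for some constant $C_0$.

For small $c>0$, and for $z\in\mathbb R^X$ of sum 0, put $y(z)=y_0+(c^{-|u|-2}z_u)_{u\in X}$. For $z$ so close to 0 that $y(z)$ lies in the ball, define
$$q_z(w)=\frac{1_X(w)}N+c\,(2s)^{-|w|}+c^{|w|+2}f_{y(z)}(w),\qquad P_z=\frac{q_z}{q_z(\Sigma^*)}.$$
The three terms have ranks at most $2j+2$, $1$ and $k$. For small $c$, the third is at most half the second in absolute value. So $P_z$ is a positive stochastic language of rank at most $n$, and $L$ is bounded on the family.

On $X$ we have $q_z=q_0+z$ and $q_0=1/N+O(c)$. For $w\notin X$, that is for $|w|\ge2j+2$, each partial derivative in $z$ satisfies
$$|\partial q_z(w)|\le c^{|w|-2j-1}C_0^{|w|+1},\qquad\text{while}\qquad q_z(w)\ge\tfrac c2(2s)^{-|w|}.$$
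Hence the sums over $w\notin X$ of $q_z(w)$, of $|\partial q_z(w)|$ and of $(\partial q_z(w))^2/q_z(w)$ converge uniformly in $z$ and are $O(c)$. Here the constants depend only on $s$, $j$ and $C_0$.

It follows that the family is regular near 0 when $c$ is small. As $c\to0$, its Fisher form at 0 tends to $N\|\cdot\|^2$ and $\Psi'(0)$ tends to the identity. So $\mathbb E\|\Gamma_0\|_1$ tends to the value (10). By Lemmas 6 and 7, $\mathcal M(n)\ge\sqrt{2d(k)/\pi}$. Finally, $d(n)/n^2$ is non-increasing in $n$, so $d(k)\ge(k/n)^2d(n)$. $\square$

We turn to the almost sure rate. Fix a letter $a$. For $p\in(0,1)$, let $P_p$ be the language of rank 2 with $P_p(a)=p$ and $P_p(\varepsilon)=1-p$. Lower bounds of iterated logarithm type for such problems go back to Farrell [8]. We include a proof of the form we need.

**Proposition 1.** *For any sequence of estimators $\hat P_m$ and Lebesgue almost every $p$, with probability one under $P_p$,*
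$$\limsup_m\sqrt{\frac m{2\ln\ln m}}\;\|\hat P_m-P_p\|_1\ge2\sqrt{p(1-p)}.$$

*Proof.* Put $\hat p_m=(1+\hat P_m(a)-\hat P_m(\varepsilon))/2$, so that $\|\hat P_m-P_p\|_1\ge2|\hat p_m-p|$. Draw $p$ uniformly from $(0,1)$ and fix $c\in(0,1)$. Let $m_j=j!$, and let $\mathcal F_j$ be generated by the learner's coins and the first $m_j$ words. Let $\bar p_j$ be the frequency of $a$ among these words, and put
$$\delta_j=c\sqrt{2\bar p_j(1-\bar p_j)\ln j/m_j}.$$

Given $\mathcal F_j$, the law of $p$ is a Beta law with mode $\bar p_j$ and variance at most $1/(4m_j)$. By Chebyshev's inequality, its density at the mode is at least $\sqrt{m_j}/3$. Its density at $y$ is that at the mode multiplied by $\exp(-m_j\,\mathrm{kl}(\bar p_j,y))$, where $\mathrm{kl}$ is the binary relative entropy.

Almost surely $\bar p_j\to p$. Taylor's formula then gives $m_j\,\mathrm{kl}(\bar p_j,y)\le(c^2+o(1))\ln j$ for $|y-\bar p_j|\le\delta_j+m_j^{-1/2}$. One of the two intervals $\bar p_j\pm[\delta_j,\delta_j+m_j^{-1/2}]$ lies at distance at least $\delta_j$ from $\hat p_{m_j}$. So almost surely, for all large $j$,
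$$\Pr\big(|p-\hat p_{m_j}|\ge\delta_j\mid\mathcal F_j\big)\ge1/j .$$

Let $Y_j$ be the frequency of $a$ among the next $m_{j+1}-m_j=jm_j$ words. Given $p$ and $\mathcal F_j$, the event $|Y_j-p|>m_j^{-1/2}$ has probability at most $2e^{-2j}$. Almost surely it occurs only finitely often.

The events $\{|Y_j-\hat p_{m_j}|\ge\delta_j-m_j^{-1/2}\}$ belong to $\mathcal F_{j+1}$. Their probabilities given $\mathcal F_j$ are eventually at least $1/j-2e^{-2j}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many of them occur. Hence $|p-\hat p_{m_j}|\ge\delta_j-2m_j^{-1/2}$ infinitely often. Since $\ln\ln m_j\sim\ln j$, it remains to let $c\to1$ along a sequence and apply Fubini's theorem. $\square$

Taking $p$ near $1/2$ shows that no learner can replace the constant 1 in Theorem 2 by a smaller one. As $1-p$ is a parameter of the prefixial reduced representation of $P_p$, the order $\sqrt{\ln\ln m/m}$ for the parameters is optimal too.

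## 6 Conclusion

Every rational stochastic language of rank $n$ can be learned in polynomial time with an $\ell_1$ risk that is, to first order, at most the minimax risk for a distribution on $(|\Sigma|-1)n^2+2n$ points. Word lengths and conditioning only determine when this regime begins. The same algorithm identifies $\mathcal S_{\mathbb Q}^{rat}(\Sigma)$ in the limit and converges at the best possible almost sure rate.

The threshold in Theorem 1 is a polynomial of very high degree, which we have not tried to reduce. The gain over spectral bounds therefore concerns high accuracy, and we make no claim about practical sample sizes. As in [5], the language $p_r$ need not be rational. We also leave open whether the ratio of $\mathcal M(n)$ to $\sqrt{2d(n)/\pi}$ tends to 1 along all ranks, and whether the simulation step can be made deterministic.
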